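# A Short Proof of Bayes Optimality under Beam Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree models retrieve targets by running beam search on a tree whose leaves are the targets. The main theorem of Zhuo et al. (2020) says that the search loses nothing if every queried node is scored by the largest relevance probability below it. We prove this theorem in a few lines from one observation: once the beam is full, its lowest score never decreases. The argument allows arbitrary tie-breaking, assumes nothing about nodes that are not queried, and treats all retrieval sizes up to the beam size at once. We also give short proofs of the other two propositions of that paper. The last of them requires loss weights that do not depend on the labels. The original proof uses this restriction implicitly, and we show that the statement is false without it.

## 1. Introduction

A retrieval system with millions of targets cannot score them all for each query. Tree-based deep models (TDMs) (Zhu et al., 2018) and probabilistic label trees (PLTs) (Jasinska et al., 2016) therefore place the targets at the leaves of a tree and keep only the $k$ best candidates at each level. The danger is that a pruned node may have a highly relevant target below it.

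Zhuo et al. (2020) call a model *Bayes optimal under beam search* if it returns the most relevant targets despite pruning. Their main theorem, Proposition 1, shows that subtree maxima of the relevance probabilities are scores with this property. Its proof takes sixteen displayed formulas and has two parts. The first compares the optimal leaf sets of consecutive levels and argues by contradiction. The second constructs a search with a smaller beam in order to retrieve $m<k$ targets.

We replace both parts with one invariant. When a node of score at least $t$ is pruned, the beam holds $k$ nodes of score at least $t$. Each of them has a child with the same score, so the next beam again holds $k$ such nodes, and so on down to the leaves. Every retrieved target is therefore at least as relevant as every discarded one.

For completeness we also prove Propositions 2 and 3 of Zhuo et al., keeping their numbering and making the restriction on the weights in Proposition 3 explicit. Our proofs invoke no result from the literature.

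## 2. Related Work

**Tree Models:** Zhu et al. (2018) proposed arranging the scores as a max-heap when there is a single relevant target. Zhuo et al. (2020) formulated and proved the general theorem, including ties. The first part of their proof selects a best leaf below each beam node. Our selection of a best child is a one-level version of that step.

**Bayes Optimality and Calibration:** Liu et al. (2024, Proposition 3 and Lemma 5) obtain Bayes optimality when the scores on each whole level are ordered like the subtree maxima, using an auxiliary lemma proved by contradiction. Beam search depends only on the order within each level, so this variant also follows from Proposition 1.

**Exactness of Beam Search:** The shortest earlier argument we know is that of Kool et al. (2019, Sec. 3.1) for stochastic beam search. They observe that the ancestors of the $k$ best leaves number at most $k$ per level and outscore all other nodes. This relies on the absence of ties, which have probability zero in their setting. Sec. 4.1 compares their argument with ours.

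Kool et al. also view the $k$-th score of a level as a lower bound that justifies pruning. Pruning against a bound that can only improve is the familiar principle of branch and bound (Land & Doig, 1960). More recently, Chen et al. (2027) characterize the survival of a given path through the $k$-th best competing score, again without ties.

## 3. Preliminaries

### 3.1. Problem Definition

Let $\mathcal I=\{1,\dots,M\}$ be the targets. An instance $(\mathbf x,\mathbf y)\in\mathcal X\times\{0,1\}^M$ is drawn from a distribution $p$, and $y_j=1$ means that target $j$ is relevant to $\mathbf x$. Write $\eta_j(\mathbf x)=p(y_j=1\mid \mathbf x)$.

For a real function $f$ on a finite set $U$, a *top-$k$ subset* of $U$ is a set $S\subseteq U$ of size $\min(k,|U|)$ such that $f(v)\ge f(u)$ for all $v\in S$ and $u\in U\setminus S$. It need not be unique. Directly from the definition, for $m\le k$ a top-$m$ subset of a top-$k$ subset of $U$ is a top-$m$ subset of $U$.

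### 3.2. Tree Models

Let $\mathcal T$ be a finite rooted tree of any arity, with levels $\mathcal N_0,\dots,\mathcal N_H$ and all leaves on level $H\ge1$. A bijection $\pi:\mathcal N_H\to\mathcal I$ identifies leaves with targets. A node $n$ has children $\mathcal C(n)$, and its subtree has leaves $\mathcal L(n)$.

A tree model $\mathcal M(\mathcal T,g)$ turns a real-valued scorer $g(\mathbf x,n)$ into probabilities $p_g(z_n=1\mid\mathbf x)$. Suppressing $\mathbf x$, we write

$$
s(n)=p_g(z_n=1\mid\mathbf x),\qquad s^*(n)=\max_{n'\in\mathcal L(n)}\eta_{\pi(n')}(\mathbf x),
$$

and call $s(n)$ the *score* of $n$. Equivalently, $s^*$ is defined by the recursion

$$
s^*(n)=\begin{cases}\eta_{\pi(n)}(\mathbf x), & n\in\mathcal N_H,\\ \max_{c\in\mathcal C(n)}s^*(c), & n\notin\mathcal N_H.\end{cases}\tag{1}
$$

#### 3.2.1. Training of Tree Models

Let $\sigma(a)=1/(1+e^{-a})$, and let $\ell(z,a)=\log(1+e^a)-za$ be the binary cross entropy. The pseudo target $z_n$ is $1$ if $\mathcal L(n)$ contains a relevant target and $0$ otherwise. PLTs and TDMs minimize the expectation of

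$$
\sum_{h=1}^H\sum_{n\in\mathcal S_h(\mathbf y)}\ell\big(z_n,g(\mathbf x,n)\big).\tag{2}
$$

**PLTs:** The set $\mathcal S_h(\mathbf y)$ consists of the level-$h$ nodes whose parent has pseudo target $1$. The score $s(n)$ is the product of $\sigma(g(\mathbf x,n'))$ over the non-root nodes $n'$ on the path from the root to $n$.

**TDMs:** The set $\mathcal S_h(\mathbf y)$ consists of the level-$h$ nodes with $z_n=1$ and a uniform sample of the remaining nodes, nonempty if any remain. The score is $s(n)=\sigma(g(\mathbf x,n))$.

#### 3.2.2. Testing of Tree Models

A *run* with beam size $k$ starts from $\mathcal B_0=\mathcal N_0$. For $h=1,\dots,H$ it *queries* the nodes of

$$
\tilde{\mathcal B}_h=\bigcup_{n\in\mathcal B_{h-1}}\mathcal C(n),
$$

keeps a top-$k$ subset $\mathcal B_h$ of them with respect to $s$, and *prunes* the rest. To retrieve $m\le k$ targets, it takes a top-$m$ subset $\mathcal B_H^{(m)}$ of $\mathcal B_H$ with respect to $s$ and returns $\pi(\mathcal B_H^{(m)})$. Every tie may be broken arbitrarily.

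## 4. Main Contributions

We first explain which quantity the proof should follow through the tree. We then state the results on optimality, calibration and learning. The proofs are in the supplementary material, and the proof of the main theorem is Sec. A.1.

### 4.1. Understanding the Role of Ties

The natural approach, taken by Kool et al. (2019), follows the optimal answer. It fixes the $k$ best leaves, counts their ancestors on each level, shows that these strictly outscore the other nodes, and concludes level by level that they survive.

With ties, the last two claims fail. Take $k=2$ and the complete binary tree with eight leaves, whose probabilities from left to right are

$$
0.9,\ 0.1,\quad 0.5,\ 0.1,\quad 0.5,\ 0.1,\quad 0.5,\ 0.1 .
$$

With $s=s^*$, the scores on level 2 are $0.9,0.5,0.5,0.5$. There are three optimal answers, and each is lost in some run. Together they have four ancestors on level 2, which is more than the beam can hold. Zhuo et al. handle this by following the whole family of optimal subsets of the surviving leaves.

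We follow a single number, a lower bound on the scores in a full beam. No optimal set is chosen and no strict inequality is used, so ties need no separate treatment.

### 4.2. Bayes Optimality and Calibration under Beam Search

The following two notions are due to Zhuo et al. (2020).

**Definition 1 (Bayes Optimality under Beam Search).** Let $1\le m\le k\le M$. With beam size $k$, a tree model is *top-$m$ Bayes optimal under beam search* if, for every $\mathbf x$, the set $\pi(\mathcal B_H^{(m)})$ is a top-$m$ subset of $\mathcal I$ with respect to $\eta(\mathbf x)$. It is *Bayes optimal under beam search* if this holds with $m=k$ for every $1\le k\le M$.

**Proposition 1 (Sufficient Condition for Bayes Optimality under Beam Search).** *Fix $\mathbf x$ and a run with beam size $k$, and suppose that $s=s^*$ on every node queried by that run. Then each $\mathcal B_h$ is a top-$k$ subset of $\mathcal N_h$ with respect to $s^*$. Moreover, for every $m\le k$, the set $\pi(\mathcal B_H^{(m)})$ is a top-$m$ subset of $\mathcal I$ with respect to $\eta(\mathbf x)$.*

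*In particular, if the hypothesis holds for every $\mathbf x$, the model is top-$m$ Bayes optimal under beam search for all $m\le k$. If $s=s^*$ for all $\mathbf x$ and all non-root nodes, it is Bayes optimal under beam search.*

For $m<k$, this is the conclusion with which the original proof ends. One could also read top-$m$ optimality as a statement about a new search with beam size $m$. The following corollary covers that reading.

**Corollary 1 (Smaller Beams).** *Fix $\mathbf x$ and $m\le k$. If $s=s^*$ on the nodes queried by every run with beam size $k$, then every run with beam size $m$ returns a top-$m$ subset of $\mathcal I$. The same holds with "some run" in place of "every run" in both places.*

To assess a loss function, define the regret $\mathrm{reg}_{p@k}$ as the expectation over $\mathbf x$ of the mean of the $k$ largest values $\eta_j(\mathbf x)$ minus the mean of $\eta_j(\mathbf x)$ over $\pi(\mathcal B_H)$.

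**Definition 2 (Calibration under Beam Search).** A loss is *calibrated under beam search* if, for every $p$ and every $1\le k\le M$, each minimizer of its expectation also minimizes $\mathrm{reg}_{p@k}$.

Zhuo et al. support the next statement with a simulation. Sec. A.3 gives an exact example with four leaves.

**Proposition 2.** *For both PLTs and TDMs, there is a tree on which the loss (2) is not calibrated under beam search.*

### 4.3. Learning Optimal Tree Models under Beam Search

Let $\mathcal G=\{g_\theta:\theta\in\Theta\}$ be a class of scorers. Fix a current parameter $\theta_t$ and put $s(n)=\sigma(g_{\theta_t}(\mathbf x,n))$. In the method of Zhuo et al., each non-leaf node copies the label of its best-scoring child:

$$
\hat z_n=\begin{cases}y_{\pi(n)}, & n\in\mathcal N_H,\\ \hat z_{c(n)}, & n\notin\mathcal N_H,\end{cases}
\qquad c(n)\in\operatorname*{argmax}_{c\in\mathcal C(n)}s(c).\tag{3}
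$$

Ties in the choice of $c(n)$ are broken by a measurable rule that does not look at $\mathbf y$. Given measurable weights $w_n=w_n(\mathbf x;\theta_t)>0$, the risk is

$$
R_{\theta_t}(g)=\mathbb E\left[\sum_{h=1}^H\sum_{n\in\mathcal N_h}w_n\,\ell\big(\hat z_n,g(\mathbf x,n)\big)\right].\tag{4}
$$

As in the original proof, we say that $\mathcal G$ has *enough capacity* if a minimizer of (4) in $\mathcal G$ minimizes the conditional risk at each $\mathbf x$ over all real vectors $(g(\mathbf x,n))_n$.

**Proposition 3 (Practical Algorithm).** *If $\mathcal G$ has enough capacity and $\theta_t\in\operatorname{argmin}_{\theta}R_{\theta_t}(g_\theta)$, then $\mathcal M(\mathcal T,g_{\theta_t})$ is Bayes optimal under beam search.*

Sec. A.4 also treats a second reading of capacity, in which the minimum of (4) over $\mathcal G$ is finite and equals the infimum over all measurable scorers. The conclusion then holds for almost every $\mathbf x$. No more is possible under that reading, since the risk ignores null sets.

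The original statement writes the weights as $w_n(\mathbf x,\mathbf y;\theta_t)$, but its proof moves them outside the expectation over $\mathbf y$. That step is valid for our weights, which include weights derived from the beam. For arbitrary weights the statement is false, as Sec. 5.1 shows.

## 5. Examples

Two examples show why the qualifications in Sec. 4 are needed. In both, $\mathcal X$ is a single point.

### 5.1. Label-Dependent Weights

Take $H=1$ and two independent labels with $\eta=(1/2,\,1/3)$. Let $w_1=1$ and $w_2=1+3y_2$. The risk does not depend on $\theta_t$, so its minimizer over all scorers satisfies the fixed-point condition of Proposition 3. Differentiating gives $s(j)=\mathbb E[w_jy_j]/\mathbb E[w_j]$, that is, $s=(1/2,\,2/3)$. With $k=1$, the search returns the less relevant target.

### 5.2. Unrelated Tie-Breaking Rules

In Corollary 1, a hypothesis on one run does not give a conclusion for every run. Take the complete binary tree with $H=3$, and give each pair of sibling leaves the probabilities $2/3$ and $1/3$. Let $s=s^*$, except that the scores of sibling leaves are swapped in the left half of the tree.

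All nodes on levels 1 and 2 are tied. A run with beam size 2 may keep the two right-hand nodes of level 2, and it then queries only correct scores. A run with beam size 1 may go left, and it then returns a target of probability $1/3$.

## 6. Conclusions and Future Work

Subtree maxima make beam search exact because the lowest score in a full beam cannot decrease. This one fact gives the main theorem of Zhuo et al. (2020) in its original generality. The induction step only needs each kept node to have a child that scores at least as high. It would be interesting to know whether training directly for such one-sided conditions is easier than estimating the maxima themselves.

---

# Supplementary Material

Sec. A.1 is the complete proof of the main theorem. Secs. A.2–A.4 prove the remaining statements and are not used in it.

## A. Detailed Derivations

### A.1. Proof of Proposition 1

Let $u\in\mathcal N_h\setminus\mathcal B_h$ and put $t=s^*(u)$. On the path from the root to $u$, the first node outside the beam was queried and pruned. By (1), its score is at least $t$. Hence, on its level,

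$$
\text{the beam consists of $k$ nodes, each with score at least $t$.}\tag{$*$}
$$

Suppose $(*)$ holds on a level $i<h$. The $k$ beam nodes and their children are all queried, so by (1) each beam node has a child with the same score. Thus $k$ distinct nodes of $\tilde{\mathcal B}_{i+1}$ score at least $t$, and $(*)$ holds on level $i+1$.

By induction, $(*)$ holds on level $h$. Since $u$ was arbitrary, $\mathcal B_h$ is a top-$k$ subset of $\mathcal N_h$ with respect to $s^*$ (trivially so if there is no such $u$).

Finally, $\mathcal B_H^{(m)}$ is a top-$m$ subset of the top-$k$ subset $\mathcal B_H$. It is therefore a top-$m$ subset of $\mathcal N_H$, where $s^*(n)=\eta_{\pi(n)}(\mathbf x)$. $\square$

### A.2. Proof of Corollary 1

**Every run.** Given a run $(\mathcal A_h)$ with beam size $m$, we build a run $(\mathcal B_h)$ with beam size $k$ such that $\mathcal A_h\subseteq\mathcal B_h$. Suppose this is done through level $h-1$. A partial run can always be completed, so $s=s^*$ on $\tilde{\mathcal B}_1,\dots,\tilde{\mathcal B}_h$. These sets contain everything that the smaller run queries through level $h$.

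The argument of Sec. A.1 for level $h$ uses no deeper level. It shows that $\mathcal A_h$ is a top-$m$ subset of $\mathcal N_h$ with respect to $s^*$, and hence of $\tilde{\mathcal B}_h$. Adding the best remaining nodes of $\tilde{\mathcal B}_h$ gives $\mathcal B_h$. At $h=H$ we obtain the claim.

**Some run.** This part condenses the construction in Lemma 1 of Zhuo et al. (2020). Let $(\mathcal B_h)$ be a run with $s=s^*$ on its queried nodes, and put $\mathcal A_H=\mathcal B_H^{(m)}$.

Suppose $h\ge1$ and $\mathcal A_h$ is a top-$m$ subset of $\mathcal B_h$, and hence of $\tilde{\mathcal B}_h$. Let $P$ be the set of its parents, so that $|P|\le m$. A node $n\in\mathcal B_{h-1}\setminus P$ has all its children in $\tilde{\mathcal B}_h\setminus\mathcal A_h$, so (1) gives

$$
s^*(n)\le\min_{\mathcal A_h}s^*\le\min_P s^*.
$$

Therefore $P$ extends to a top-$m$ subset $\mathcal A_{h-1}$ of $\mathcal B_{h-1}$. The children of $\mathcal A_{h-1}$ form a set between $\mathcal A_h$ and $\tilde{\mathcal B}_h$, so $\mathcal A_h$ is a top-$m$ subset of them. Continuing to the root yields a run with beam size $m$, and its output is optimal by Proposition 1. $\square$

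### A.3. Proof of Proposition 2

Let $\mathcal X$ be a single point and let $\mathcal T$ be the complete binary tree with four leaves. Exactly one target is relevant, with probabilities $0.35,\,0.05,\,0.3,\,0.3$ from left to right.

For both models, the expectation of (2) separates over the nodes. Each non-root node is trained on both labels with positive probability, so a minimizer exists. Both nodes of level 1 are trained on every instance, so the minimizer gives them the scores $p(z_n=1)$, namely $0.4$ and $0.6$. With $k=1$ the search goes right, and its regret is $0.35-0.3>0$.

In both models, regret $0$ is attained by setting $g=1$ on the path to the first leaf and $g=-1$ elsewhere. $\square$

### A.4. Proof of Proposition 3

We follow the plan of Zhuo et al., with a derivative in place of their decomposition into entropy and KL divergence. Fix $\mathbf x$ and let $q_n=\mathbb E[\hat z_n\mid\mathbf x]$. Since $\ell$ is affine in its first argument, the conditional risk is $\sum_n w_n\,\ell(q_n,g(\mathbf x,n))$. At $g_{\theta_t}$, its derivative in $g(\mathbf x,n)$ is $w_n(s(n)-q_n)$. This must vanish, so $s(n)=q_n$ for every non-root node.

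By (3), a leaf has $s(n)=\eta_{\pi(n)}(\mathbf x)$, and any other non-root node has

$$
s(n)=q_n=q_{c(n)}=s(c(n))=\max_{c\in\mathcal C(n)}s(c).
$$

This is the recursion (1). Hence $s=s^*$ on all non-root nodes, and Proposition 1 applies. $\square$

**The almost-everywhere version.** Suppose instead that $g_{\theta_t}$ has finite risk and minimizes (4) over all measurable scorers. Compare it with

$$
g'(\mathbf x,n)=g_{\theta_t}(\mathbf x,n)-4\big(s(n)-q_n\big).
$$

Since $\partial_a^2\ell(q,a)\le1/4$, Taylor's theorem gives

$$
R_{\theta_t}(g')\le R_{\theta_t}(g_{\theta_t})-2\,\mathbb E\sum_n w_n\big(s(n)-q_n\big)^2 .
$$

The weights are positive, so minimality forces $s(n)=q_n$ for all non-root nodes and almost every $\mathbf x$. The argument above applies at each such $\mathbf x$. $\square$
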